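\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bn}{\mathbf{n}}

\title{Continua of Shortest Paths for a Dubins Vehicle on a Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, the pairs of configurations on the unit sphere that are joined by infinitely many shortest Dubins paths are determined for every turning radius $r\in(0,1)$, together with all of these paths. Up to reflection, two families occur. A family of $LGR$ paths is optimal for suitable configurations at every $r$. A family of $LRLR$ paths is optimal for suitable configurations exactly when $\frac12<r\le r^*$, where $r^*\approx0.5498$ solves $r\left(4\pi-6\sin^{-1}\frac{1}{2r}\right)=\pi$. In contrast, if the geodesic curvature is confined to a compact interval that is not symmetric about zero, the number of shortest paths is shown to be always finite.
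\end{abstract}

\section{Derivation of the Configurations with Infinitely Many Shortest Paths}

Let $F=(\mathbf X\ \mathbf T\ \mathbf N)$ be the Sabban frame of a path on the unit sphere, parametrized by arc length. It satisfies
\begin{align}\label{eq:model}
F'=F\begin{pmatrix}0&-1&0\\1&0&-u_g\\0&u_g&0\end{pmatrix},\qquad F(0)=I,
\end{align}
where the geodesic curvature $u_g$ is measurable with values in $[\kappa_1,\kappa_2]$, and $\kappa_1<\kappa_2$ are real numbers. A path of least length to a final configuration $Q\in SO(3)$ is sought.

The Dubins vehicle corresponds to the \emph{symmetric case} $\kappa_1=-\kappa_2$. Its turning radius is $r=(1+\kappa_2^2)^{-1/2}$. Let $q=\sqrt{1-r^2}$. A tight left turn, a tight right turn, and a great circle segment of angle $\phi$ have lengths $r\phi$, $r\phi$, and $\phi$. They multiply $F$ on the right by the rotations $L_\phi$, $R_\phi$, and $G_\phi$ through $\phi$ about
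\[
\bu_L=(q,0,r)^T,\qquad \bu_R=(-q,0,r)^T,\qquad \mathbf e_3=(0,0,1)^T,
\]
respectively. A product of these symbols denotes both a path and its final configuration.

The arc angles of the candidate optimal paths were obtained in closed form by Kumar, Darbha, Manyam, and Casbeer \cite{generation}. In four special cases, their equations determine only the sum or the difference of the first and last angles, and one of the two angles is then set to zero. This raises a question that has no counterpart in the plane, where the result of Dubins \cite{dubins} leaves finitely many paths. \emph{When does such an infinite set of solutions consist of shortest paths? More generally, which configurations are reached by infinitely many shortest paths?}

Lists of candidate paths were obtained for $r=\frac1{\sqrt2}$ in \cite{monroy}, for $r\le\frac12$ in \cite{darbha}, and for $r\le\frac{\sqrt3}{2}$ in \cite{kumar}; see \cite{li} for another analytic treatment. Boscain and Chitour \cite{bc} described the extremals of the symmetric case for every $r$, and used Eq.~\eqref{eq:K} below to bound the length of a $G$ segment. Zhou \cite{zhou}, in discussing uniqueness, noted that antipodal turning circles have a continuum of common tangent great circles. To our knowledge, it has not been determined when such families are globally optimal.

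To state the answer, let $H=G_\pi$ in the symmetric case. Since $H$ interchanges $\bu_L$ and $\bu_R$,
\begin{align}\label{eq:K}
K_\theta:=L_\theta H=HR_\theta .
\end{align}
Define
\[
\gamma=\begin{cases}\pi,& r\le\frac12,\\ 2\sin^{-1}\frac1{2r},& r\ge\frac12,\end{cases}
\qquad\qquad \Delta=r(4\pi-3\gamma)-\pi .
\]
The quantity $\Delta$ increases strictly with $r$, equals $-\frac\pi2$ at $r=\frac12$, and is positive at $r=\frac1{\sqrt3}$. Its zero is denoted by $r^*\approx0.5498$. For $0<\theta<2\pi$, the following paths will be shown to end at $K_\theta$.
\begin{itemize}
\item The family $\mathcal G_\theta$ of paths $L_{\phi_1}G_\pi R_{\phi_3}$ with $\phi_1,\phi_3\ge0$ and $\phi_1+\phi_3=\theta$. Their length is $\pi+r\theta$.
\item For $r\ge\frac12$ and $\theta\ge\gamma$, the family $\mathcal T_\theta$ of paths $L_{\phi_1}R_{2\pi-\gamma}L_{2\pi-\gamma}R_{\phi_3}$ with $\phi_1,\phi_3\ge0$ and $\phi_1+\phi_3=\theta-\gamma$. Their length is $\pi+r\theta+\Delta$.
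\item For $\theta\in(0,\gamma]\cup[2\pi-\gamma,2\pi)$, the single path $P_\theta=R_pG_gL_p$, where
\begin{align}\label{eq:P}
g=2\cos^{-1}\left(2r\sin\tfrac\theta2\right),\qquad
p=A-\operatorname{atan2}\left(\sin\tfrac g2,\ r\cos\tfrac g2\right),
\end{align}
and $A\in(0,2\pi]$ is the argument of $\zeta_\theta:=(2r^2-1)\sin\frac\theta2-i\cos\frac\theta2$. Its length $g+2rp$ is written as $\pi+r\theta+E(\theta)$.
\end{itemize}
For $r\le r^*$, the function $E$ will be shown to have exactly one zero in $(0,\gamma]$, which is denoted by $\theta^*$.

\begin{theorem}\label{thm:main}
If $\kappa_1\ne-\kappa_2$, every final configuration is reached by finitely many shortest paths. If $\kappa_1=-\kappa_2$, there are infinitely many shortest paths to $Q$ if and only if $Q=L_\theta G_\pi$ or $Q=R_\theta G_\pi$ with
\[
\theta\in\begin{cases}
(0,\theta^*], & 0<r\le\frac12,\\
(0,\theta^*]\cup(\gamma,2\pi-\gamma), & \frac12<r<r^*,\\
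(0,2\pi-\gamma), & r^*\le r<1.
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:paths}
In the symmetric case, for every $r\in(0,1)$ and $\theta\in(0,2\pi)$, the set of all shortest paths to $L_\theta G_\pi$ is as follows.
\begin{enumerate}
\item For $0<\theta\le\gamma$ and $r>r^*$, it is $\mathcal G_\theta$.
\item For $0<\theta\le\gamma$ and $r\le r^*$, it is $\mathcal G_\theta$ if $\theta<\theta^*$, $\mathcal G_\theta\cup\{P_\theta\}$ if $\theta=\theta^*$, and $\{P_\theta\}$ if $\theta>\theta^*$. Here, $\theta^*=\gamma$ exactly when $r=r^*$.
\item For $\gamma<\theta<2\pi-\gamma$, it is $\mathcal T_\theta$ if $r<r^*$, $\mathcal T_\theta\cup\mathcal G_\theta$ if $r=r^*$, and $\mathcal G_\theta$ if $r>r^*$.
\item For $2\pi-\gamma\le\theta<2\pi$, it is $\{P_\theta\}$.
\end{enumerate}
The shortest paths to $R_\theta G_\pi$ are obtained by interchanging $L$ and $R$.
\end{theorem}

\textbf{Remark:} Let $\hat{\mathbf a}$ denote the matrix of the cross product with $\mathbf a$. Any system $\dot F=F(\hat{\mathbf a}+u\hat{\mathbf b})$, $|u|\le1$, with $\mathbf a,\mathbf b$ linearly independent, becomes Eq.~\eqref{eq:model} after a rotation of the axes and a rescaling of time. The resulting interval is symmetric exactly when $\mathbf a\perp\mathbf b$. Hence, by Theorem~\ref{thm:main}, such a system on $SO(3)$ has a target with infinitely many time-optimal trajectories if and only if its drift is perpendicular to its control direction.

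The first two subsections treat an arbitrary interval $[\kappa_1,\kappa_2]$ and reduce the question to the configurations $K_\theta$. The remaining subsections find all shortest paths to $K_\theta$.

\subsection{Candidate paths}

For $j=1,2$, let $r_j=(1+\kappa_j^2)^{-1/2}$ and $q_j=\kappa_jr_j$. A segment with $u_g=\kappa_j$ is called a turn of type $j$. It has radius $r_j$ and axis $\bu_j=(q_j,0,r_j)^T$. The following lemma is a standard application of the maximum principle; the symmetric case is in \cite[Section 2.4]{bc}.

\begin{lemma}\label{lem:forms}
A shortest path to $Q$ exists. Every shortest path is a single segment or has one of the following forms.
\begin{enumerate}
\item[(a)] $C_{\phi_1}G_{\phi_2}C'_{\phi_3}$, where $C,C'$ are turns of nonzero curvature, $\phi_1,\phi_3\in[0,2\pi)$, and $\phi_2\in(0,2\pi)$.
\item[(b)] A sequence of $n\ge2$ turns of alternating types, with first and last angles $\phi_1,\phi_3\in(0,2\pi)$. All intermediate turns of type $j$ have the same angle $\psi_j\in(0,2\pi)$, and for some $\mu\ge0$,
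\begin{align}\label{eq:psi}
\cot\tfrac{\psi_1}{2}=\mu q_1,\qquad \cot\tfrac{\psi_2}{2}=-\mu q_2 .
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
The rotations about $\bu_1$ and $\bu_2$ generate $SO(3)$, and their angles can be taken to be nonnegative. Hence, $Q$ is reachable, and a shortest path exists by Filippov's theorem. It contains no full circle.

The maximum principle gives a vector $h(s)$ of constant nonzero norm, with $h'=h\times(u_g,0,1)^T$, such that $u_g$ maximizes $u_gh_1$ and $u_gh_1+h_3$ is a constant $\lambda\ge0$. Therefore,
\[
h_1'=h_2,\qquad h_2'=\lambda u_g-(1+u_g^2)h_1 .
\]
If $h_1$ has no zero, the path is a single turn. Otherwise, $|h_2|$ has the same value $b=(|h|^2-\lambda^2)^{1/2}$ at all zeros of $h_1$. Along a turn of type $j$ on which $h_1\neq0$, with the angle $\phi$ measured from a zero,
\[
h_1=2r_j\sin\tfrac\phi2\left(\lambda q_j\sin\tfrac\phi2+(-1)^jb\cos\tfrac\phi2\right).
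\]
If $b>0$, the zeros are simple, and this expression gives Eq.~\eqref{eq:psi}. If $b=0$, such a turn has $q_j\ne0$, and it can join two zeros only by being a full circle. The zeros then form one interval, possibly a point. Since $\lambda>0$ in this case, $u_g=0$ almost everywhere on that interval.
\end{proof}

\subsection{Reduction to two curves of final configurations}

\begin{lemma}\label{lem:reduction}
If there are infinitely many shortest paths to $Q$, then $\kappa_1=-\kappa_2$, and $Q=L_\theta H$ or $Q=R_\theta H$ for some $\theta\in(0,2\pi)$.
\end{lemma}

\begin{proof}
Conjugation by $G_\pi$ changes the sign of $u_g$. It can therefore be assumed that $\kappa_2\ge|\kappa_1|$, so that $q_2>0$ and $\psi_2\ge\pi$. The number of segments of a shortest path to $Q$ is then bounded. Hence, infinitely many of these paths have the same form, (a) or (b), and the same sequence of segment types. They satisfy
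\begin{align}\label{eq:CMC}
C_{\phi_1}MC'_{\phi_3}=Q,
\end{align}
where $M$ is the product of the intermediate segments. Let $\bu,\bu'$ be the axes of $C,C'$. As in \cite{generation}, the end angles are eliminated using these axes:
\begin{align}\label{eq:scalar}
\bu^TM\bu'=\bu^TQ\bu'.
\end{align}

\emph{Step 1: Eq.~\eqref{eq:scalar} leaves finitely many choices for the intermediate angles.} There is nothing to prove if there is no intermediate segment. If there is one, the left-hand side is a nonconstant affine function of the cosine of its angle. Otherwise, the path has form (b) and has an intermediate turn of type 2. It suffices to show that the left-hand side is a nonconstant rational function of $\mu$.

Regard vectors as pure quaternions, so that the rotation through $\psi$ about $\bu_j$ is conjugation by $\cot\frac\psi2+\bu_j$. Represent quaternions by complex matrices in such a way that
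\[
\bu_2=\begin{pmatrix}i&0\\0&-i\end{pmatrix},\qquad
\bu_1=i\begin{pmatrix}c&d\\d&-c\end{pmatrix},\qquad
c=q_1q_2+r_1r_2,\quad d=\sqrt{1-c^2}\ne0 .
\]
Then $M$ is conjugation by an alternating product $Y$ of the symmetric matrices $Y_1=\bu_1+\mu q_1I$ and $Y_2=\bu_2-\mu q_2I$. The left-hand side of Eq.~\eqref{eq:scalar} is
\begin{align}\label{eq:rational}
-\frac{\operatorname{tr}\left(\bu\,Y\,\bu'\operatorname{adj}Y\right)}{2\det Y}.
\end{align}
Consider the complex value $\mu=i/q_2$. Here, $Y_2=\operatorname{diag}(0,-2i)$, and so $\det Y=0$. The second column of $Y_1$ is $i(d,\ q_1/q_2-c)^T$. Both of its entries are nonzero, since
\[
q_1-cq_2=r_1r_2^2(\kappa_1-\kappa_2)\ne0 .
\]
It follows that $Y$ is a nonzero multiple of $\xi\xi'^T$. Here, $\xi=(0,1)^T$ if $\bu=\bu_1$, and $\xi$ is the second column of $Y_1$ if $\bu=\bu_2$; the vector $\xi'$ is defined from $\bu'$ in the same way. In neither case is $\xi$ an eigenvector of $\bu$, and likewise for $\xi'$ and $\bu'$. The trace in Eq.~\eqref{eq:rational} is a nonzero multiple of $\det(\xi,\bu\xi)\det(\xi',\bu'\xi')$, and so it does not vanish. The function thus has a pole and is not constant.

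\emph{Step 2: $M\bu'=\bu$, and the end turns have equal radii.} By Step 1, infinitely many of the paths share their intermediate segments. Two of them, with end angles $(\phi_1,\phi_3)$ and $(\tilde\phi_1,\tilde\phi_3)$, give
\[
C_{\phi_1-\tilde\phi_1}=MC'_{\tilde\phi_3-\phi_3}M^{-1}\ne I .
\]
Hence, $M\bu'=\pm\bu$, and Eq.~\eqref{eq:CMC} becomes $C_{\phi_1\pm\phi_3}M=Q$. So $\phi_1\pm\phi_3$ takes finitely many values. The length $r_C\phi_1+r_{C'}\phi_3$ of the end turns is also fixed. Infinitely many solutions exist only if these two linear forms are proportional, that is, if the sign is positive and $r_C=r_{C'}$.

\emph{Step 3: The end turns have different types.} Suppose that $\bu'=\bu$, so that $M\bu=\bu$. A single intermediate segment does not fix $\bu$. Hence, $M=(D_\psi C_\phi)^{k-1}D_\psi$ with $k\ge2$, where $D$ is the other type of turn. The rotation $W=D_\psi C_\phi$ does not fix $\bu$, whereas $W^k=MC_\phi$ does. Therefore, $W^k=I$ and $M=C_{-\phi}$.

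If $\phi\ge\pi$, the intermediate segments can be replaced by the shorter path $C_{2\pi-\phi}$. If $\phi<\pi$, Eq.~\eqref{eq:psi} shows that $C$ has type 1 and $q_1>0$, so that $c>0$ and $\psi\ge\pi$. Choose $\chi\in(0,\pi)$ such that
\[
\cos\tfrac\chi2\cos\tfrac\phi2-c\sin\tfrac\chi2\sin\tfrac\phi2=0 .
\]
The left-hand side is the real part of the quaternion of $D_\chi C_\phi$, which is therefore a rotation through $\pi$. Hence, $D_\chi C_\phi D_\chi=C_{-\phi}=M$, and this path is again shorter than the intermediate segments. Both cases contradict optimality.

By Steps 2 and 3, $r_1=r_2$, so that $\kappa_1=-\kappa_2$. Moreover, $QH\bu=Q\bu'=\bu$, so that $Q=C_\theta H$ with $\theta\in[0,2\pi)$. If $\theta=0$, the end points are antipodal, and $G_\pi$ is the only shortest path with the given initial tangent. Hence, $\theta\ne0$.
\end{proof}

\subsection{Number of turns in the symmetric case}

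From here on, $\kappa_1=-\kappa_2$ and $Q=K_\theta$ with $0<\theta<2\pi$. By Eq.~\eqref{eq:psi}, the intermediate turns of a path of form (b) have a common angle $\phi_2\in[\pi,2\pi)$. Let $K=K_{\phi_2}$, so that $L_{\phi_2}R_{\phi_2}=K^2$. The quaternion of $K$ is
\begin{align}\label{eq:Kquat}
\left(\cos\tfrac{\phi_2}2+\sin\tfrac{\phi_2}2\,\bu_L\right)\mathbf e_3
=-x-q\sin\tfrac{\phi_2}2\,\mathbf e_2+\cos\tfrac{\phi_2}2\,\mathbf e_3,
\qquad x:=r\sin\tfrac{\phi_2}2 .
\end{align}
Hence, $K$ is the rotation through $\beta=2\cos^{-1}x\in(0,\pi)$ about the unit vector $\bn$ in the direction of $\left(0,\ q\sin\frac{\phi_2}2,\ -\cos\frac{\phi_2}2\right)^T$. Define
\[
w=\operatorname{tr}K=1+2\cos\beta=4x^2-1,\qquad \nu=\bn\cdot\bu_L\in[0,1).
\]
It should be noted that $\nu=0$ exactly when $\phi_2=\pi$.

The next lemma uses a second variation of the switching times, in the manner of \cite{ag}. For $r\le\frac12$, its conclusion is known from \cite{darbha,kumar}.

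\begin{lemma}\label{lem:w}
A path of form (b) with $n\ge4$ and $w<0$ is not a shortest path.
\end{lemma}

\begin{proof}
It suffices to shorten four consecutive turns, which can be taken to be $LRLR$. After a rotation of the sphere, their axes in the fixed frame are $\bc_j=K^j\bu_L$, $j=0,\dots,3$. Therefore,
\[
\bn\cdot\bc_j=\nu,\qquad \bn\cdot(\bc_j\times\bc_k)=(1-\nu^2)\sin\left((k-j)\beta\right).
\]
Changing the angles by $\delta_j=\epsilon v_j+\epsilon^2y_j+O(\epsilon^3)$ multiplies the final configuration on the left by $\prod_j\exp(\delta_j\hat\bc_j)$. If this product equals $I$, then
\begin{align}\label{eq:variation}
\sum_jv_j\bc_j=0,\qquad \sum_jy_j\bc_j=-\frac12\sum_{j<k}v_jv_k\,\bc_j\times\bc_k .
\end{align}
Whenever the last three axes are linearly independent, the implicit function theorem provides such a variation with $\delta_0=-\epsilon$.

Suppose that $\phi_2>\pi$. Then $\bc_1,\bc_2,\bc_3$ are distinct points on a small circle, and are linearly independent. The identity $K^3-wK^2+wK-I=0$ gives $v=(-1,w,-w,1)$, whose sum is zero. The component of the second equation in \eqref{eq:variation} along $\bn$ is
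\[
\nu\sum_jy_j=-\frac{1-\nu^2}2\left(-(w^2+2w)\sin\beta+2w\sin2\beta-\sin3\beta\right)=(1-\nu^2)\,w\sin\beta<0,
\]
where $\sin2\beta=(w-1)\sin\beta$ and $\sin3\beta=(w^2-2w)\sin\beta$ were used. Hence, the length decreases for small $\epsilon\ne0$.

Suppose that $\phi_2=\pi$, so that $\bn=\mathbf e_2$. Insert an $L$ segment of angle zero at the midpoint of the first $R$ segment. Its axis $\bc_*=L_\pi R_{\pi/2}\bu_L$ satisfies $\bn\cdot\bc_*=-2qr$. The same construction applies to the axes $\bc_0,\bc_1,\bc_*,\bc_2$, and gives $v=(-1,w-1,0,-1)$ and
\[
-2qr\,y_*=-\tfrac12(1-w)\sin\beta .
\]
Thus $y_*>0$, and the inserted segment has a positive angle for small $\epsilon>0$. The total angle changes by $(w-3)\epsilon+O(\epsilon^2)$, which is negative.
\end{proof}

If $r<\frac12$, then $w<0$, and a shortest path of form (b) has $n\le3$. If $r\ge\frac12$, comparison with $L_\theta G_\pi$ shows that a shortest path of form (b) to $K_\theta$ satisfies
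\begin{align}\label{eq:bound}
\text{sum of the angles}\ \le\ \frac\pi r+\theta\ <\ 4\pi,
\end{align}
so that $n\le5$. The remaining types are examined below, using two observations.

First, $L_\phi R_\psi=I$ only if $\phi\equiv\psi\equiv0 \pmod{2\pi}$, since the two axes are not parallel. Second, the map $Q\mapsto SQ^TS$ with $S=\operatorname{diag}(1,-1,-1)$ reverses the order of a product, interchanges $L_\phi$ and $R_\phi$, and fixes $G_\phi$ and $K_\theta$. The corresponding operation on paths, called \emph{reversal}, preserves $\mathcal G_\theta$, $\mathcal T_\theta$, and the set of shortest paths to $K_\theta$.

\subsection{LGR, LGL, and RGR paths}

All angles are allowed to lie in $[0,2\pi)$, so that single segments and $LR$ paths are included. Applying both sides of $L_{\phi_1}G_{\phi_2}R_{\phi_3}=K_\theta$ to $\bu_R$ gives $G_{\phi_2}\bu_R=\bu_L$, that is, $\phi_2=\pi$. By Eq.~\eqref{eq:K}, the equation then holds exactly when $\phi_1+\phi_3\equiv\theta\pmod{2\pi}$. The shortest solutions form $\mathcal G_\theta$.

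For an $LGL$ path, Eq.~\eqref{eq:scalar} reads $q^2\cos\phi_2+r^2=r^2-q^2$, so that $\phi_2=\pi$. Then $L_{\phi_1-\theta}R_{\phi_3}=I$, and the path is $L_\theta G_\pi\in\mathcal G_\theta$. The $RGR$ path follows by reversal.

\subsection{RGL path}

Zero angles are again allowed, so that $RL$ paths are included. Suppose that $\phi_2>\pi$ and $\phi_3>0$. The path then has the same length and final configuration as $R_{\phi_1}G_{\phi_2-\pi}R_{\phi_3}G_\pi$, which is not optimal by Lemma~\ref{lem:forms}; this argument is from \cite{bc}. The case $\phi_2>\pi$, $\phi_1>0$ follows by reversal, and a single $G$ segment was treated above. Hence, only $\phi_2\in[0,\pi]$ is considered. By Eq.~\eqref{eq:K}, the path ends at $K_\theta$ exactly when
\[
L_{\phi_1}G_{\phi_2+\pi}L_{\phi_3}=R_\theta .
\]

To solve equations of this kind, identify $\mathbb C$ with the quaternions $\mathbb R+\mathbb R\bu_L$, with $i=\bu_L$, and let $\mathbf m=(-r,0,q)^T$. Every quaternion is uniquely $Z=\zeta\bu_L+\eta\mathbf m$ with $\zeta,\eta\in\mathbb C$. The coordinates of $L_{\phi_1}ZL_{\phi_3}$ are
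\[
\left(e^{i(\phi_1+\phi_3)/2}\zeta,\ \ e^{i(\phi_1-\phi_3)/2}\eta\right).
\]
Moreover, $\mathbf e_3=r\bu_L+q\mathbf m$ and $\bu_R=(2r^2-1)\bu_L+2qr\,\mathbf m$. Thus $R_\theta$ has coordinates $\left(\zeta_\theta,\ 2qr\sin\frac\theta2\right)$, of which the second is positive. Let $Z$ be a unit quaternion with $\eta$ real and nonnegative. Since $|\phi_1-\phi_3|<2\pi$, the equation $L_{\phi_1}ZL_{\phi_3}=\pm R_\theta$ holds if and only if
\begin{align}\label{eq:solve}
\eta=2qr\sin\tfrac\theta2,\qquad \phi_1=\phi_3,\qquad e^{i\phi_1}\zeta=\zeta_\theta .
\end{align}
The first of these conditions implies that $|\zeta|=|\zeta_\theta|$.

For $Z=G_{\phi_2+\pi}$, the coordinates are $\zeta=r\cos\frac{\phi_2}2+i\sin\frac{\phi_2}2\ne0$ and $\eta=q\cos\frac{\phi_2}2$. Hence, a solution exists exactly when $2r\sin\frac\theta2\le1$, that is, for $\theta\in(0,\gamma]\cup[2\pi-\gamma,2\pi)$. It is unique, and has $\phi_2=g$ and $\phi_1=\phi_3\equiv p\pmod{2\pi}$.

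In fact, $0<p<2\pi$. For $\theta\le\pi$ in this range, $A\in[\pi,2\pi)$ and $\arg\zeta\in[0,\frac\pi2]$. For $\theta>\pi$, both $\zeta$ and $\zeta_\theta$ lie in the closed upper half-plane, and $\operatorname{Re}\zeta=2r^2\sin\frac\theta2>\operatorname{Re}\zeta_\theta$. The solution is therefore $P_\theta$. The functions $p$ and $g$ are continuous on each of the two intervals and smooth in their interiors.

\subsubsection{Length of the path}

Differentiating $R_pG_gL_p=L_\theta H$ with respect to $\theta$ and equating angular velocities,
\[
p'\bu_R+g'R_p\mathbf e_3+p'R_pG_g\bu_L=\bu_L .
\]
The scalar product with $R_p\mathbf e_3$ gives $g'+2rp'=\bu_L^TR_p\mathbf e_3=r-2rq^2(1-\cos p)$. Therefore,
\begin{align}\label{eq:monotone}
E'(\theta)=-2rq^2(1-\cos p)<0 .
\end{align}
As $\theta\to0$, both $g$ and $p$ tend to $\pi$, and $E(\theta)\to2\pi r>0$. The values of $E$ at $\gamma$ and $2\pi-\gamma$ are considered next.

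\subsubsection{Case with $r<\frac12$}

Here, $\gamma=2\pi-\gamma=\pi$. At $\theta=\pi$, one has $A=\pi$ and $\arg\zeta\ge\frac g2$, so that
\begin{align}\label{eq:small}
E(\pi)\le g+2r\left(\pi-\tfrac g2\right)-\pi-r\pi=(1-r)(g-\pi)<0 .
\end{align}

\subsubsection{Case with $r\ge\frac12$}

Since $\sin\frac\gamma2=\frac1{2r}$, one has $\zeta_\gamma=re^{-i\gamma}$ and $\zeta_{2\pi-\gamma}=re^{i\gamma}$, with $g=0$ at both points. Hence, $P_\gamma=R_{2\pi-\gamma}L_{2\pi-\gamma}$ and $P_{2\pi-\gamma}=R_\gamma L_\gamma$, which gives
\begin{align}\label{eq:large}
E(\gamma)=\Delta,\qquad E(2\pi-\gamma)=\Delta-6r(\pi-\gamma)=r(3\gamma-2\pi)-\pi<0 .
\end{align}

\subsection{LRLR path}

Let $\phi_1,\phi_3\ge0$ and $\phi_2\in[\pi,2\pi)$. The path ends at $K_\theta$ exactly when
\[
L_{\phi_1-\phi_2}K^3L_{\phi_3}=L_\theta .
\]
This requires $K^3$ to fix $\bu_L$, which is not on the axis of $K$. Hence, $K^3=I$, so that $\beta=\frac{2\pi}3$ and $x=\frac12$. Equivalently, $r\ge\frac12$ and $\phi_2=2\pi-\gamma$. The equation then holds exactly when $\phi_1+\phi_3=\theta-\gamma+2\pi k$ for an integer $k$, which is necessarily nonnegative. The length is
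\[
\pi+r\theta+\Delta+2\pi rk .
\]
Since $\Delta\ge-\frac\pi2$ and $2\pi r\ge\pi$, the solutions with $k\ge1$ are longer than $L_\theta G_\pi$. Solutions with $k=0$ exist exactly for $\theta\ge\gamma$, and they form $\mathcal T_\theta$. It should be noted that $\mathcal T_\gamma=\{P_\gamma\}$.

\subsection{LRL, RLR, LRLRL, and RLRLR paths}

By reversal, it suffices to consider paths of form (b) that begin with $L$. For $n\in\{3,5\}$, they satisfy
\[
L_{\phi_1-\phi_2}K^{n-1}L_{\phi_3}=L_\theta H .
\]
Eq.~\eqref{eq:scalar} gives $\bu_L^TK^{n-1}\bu_L=\bu_L^TH\bu_L=\bu_L^TK\bu_L$. Since $\bu_L^TK^j\bu_L=\nu^2+(1-\nu^2)\cos j\beta$, it follows that $K^{n-1}=K$ or $K^{n-1}=K^{-1}$.

In the first case, $L_{\phi_1-\theta}R_{\phi_3}=I$, which is impossible for $\phi_3\in(0,2\pi)$. In the second case, $K^{n-1}=HL_{-\phi_2}$ gives $L_{\phi_1-\phi_2-\theta}R_{\phi_3-\phi_2}=I$, so that $\phi_3=\phi_2$. For $n=5$, the path then violates Eq.~\eqref{eq:bound}. For $n=3$, it is an $LRLR$ path whose last angle is zero, and so it belongs to $\mathcal T_\theta$ if it is optimal.

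\subsection{RLRL path}

It is claimed that no $RLRL$ path of form (b) is a shortest path to $K_\theta$. By Lemma~\ref{lem:w}, it can be assumed that $w\ge0$. The path satisfies $L_{\phi_1}ZL_{\phi_3}=R_\theta$, where $Z=L_{-\phi_2}K^3$. The quaternion in Eq.~\eqref{eq:Kquat} satisfies $K^2=-2xK-1$, and hence $K^3=wK+2x$. Therefore, $Z=w\mathbf e_3+2xL_{-\phi_2}$ as a quaternion, with coordinates
\[
\zeta=wr-\frac{w+1}{2r}-ir\sin\phi_2,\qquad \eta=wq .
\]
By Eq.~\eqref{eq:solve}, $\phi_1=\phi_3$ and $w=2r\sin\frac\theta2>0$. In particular, $r>\frac12$ and
\begin{align}\label{eq:real}
\operatorname{Re}\zeta=\operatorname{Re}\zeta_\theta-\frac1{2r} .
\end{align}
The common modulus of $\zeta$ and $\zeta_\theta$ is thus nonzero. Let $A\in(0,2\pi]$ be the argument of $\zeta_\theta$, as before. Since $\sin\phi_2\le0$, the argument $B$ of $\zeta$ lies in $[0,\pi]$. By Eq.~\eqref{eq:solve}, $\phi_1\equiv A-B\pmod{2\pi}$.

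\subsubsection{Case with $\theta>\pi$}

Here, $0<A<\pi$, and Eq.~\eqref{eq:real} gives $A<B$. Hence, $\phi_1=2\pi+A-B>\pi$. The sum of the angles, $2\phi_1+2\phi_2$, exceeds $4\pi$ and violates Eq.~\eqref{eq:bound}.

\subsubsection{Case with $\theta\le\pi$}

Here, $A\in[\pi,2\pi]$. Since $\phi_1\in(0,2\pi)$, one has $\phi_1=A-B\ge A-\pi$, and the length is at least $2rA$.

If $2r^2\ge1$, then $\operatorname{Re}\zeta_\theta\ge0$, so that $A\ge\frac{3\pi}2\ge\pi+\frac\theta2$. If $2r^2<1$, then $w\le4r^2-1$ gives
\[
\sin\tfrac\theta2\le2r-\frac1{2r}<\frac1{\sqrt2} .
\]
Thus $\theta<\frac\pi2$ and $|\operatorname{Re}\zeta_\theta|<|\operatorname{Im}\zeta_\theta|$, so that $A>\frac{5\pi}4>\pi+\frac\theta2$. In both cases, the length is at least $2\pi r+r\theta$, which exceeds $\pi+r\theta$. This proves the claim.

\subsection{Comparison of the path lengths}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
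By Lemma~\ref{lem:forms} and the preceding subsections, a shortest path to $K_\theta$ exists, and each one is $P_\theta$ or belongs to $\mathcal G_\theta$ or $\mathcal T_\theta$. After subtracting $\pi+r\theta$, their lengths are $E(\theta)$, $0$, and $\Delta$, wherever these paths are defined.

For $0<\theta\le\gamma$, the family $\mathcal T_\theta$ contributes at most the path $P_\gamma$. By Eq.~\eqref{eq:monotone}, $E$ decreases strictly from $2\pi r$ to $E(\gamma)$. By Eqs.~\eqref{eq:small} and \eqref{eq:large}, $E(\gamma)$ has the sign of $r-r^*$. This proves the existence and uniqueness of $\theta^*$ for $r\le r^*$, and statements 1 and 2.

For $\gamma<\theta<2\pi-\gamma$, one has $r>\frac12$, and $P_\theta$ does not exist. The sign of $\Delta$ gives statement 3.

For $2\pi-\gamma\le\theta<2\pi$, Eqs.~\eqref{eq:monotone}--\eqref{eq:large} give $E(\theta)<0$. If $r\ge\frac12$, they also give $E(\theta)\le\Delta$. Equality holds only for $r=\frac12$ and $\theta=\pi$, where $\mathcal T_\theta=\{P_\theta\}$. This proves statement 4.

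Finally, conjugation by $H$ interchanges $L$ and $R$ and preserves lengths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction}, only the symmetric case and the configurations in Theorem~\ref{thm:paths} need to be considered. The family $\mathcal G_\theta$ is infinite for $\theta>0$, and $\mathcal T_\theta$ is infinite for $\theta>\gamma$. The stated ranges of $\theta$ now follow from Theorem~\ref{thm:paths}.
\end{proof}

\textbf{Remark:} The four special cases in \cite{generation} are settled as follows.
\begin{itemize}
\item The $LGR$ path with $\phi_2=\pi$ is optimal exactly when $\phi_1+\phi_3\le\theta^*$ if $r<r^*$, and exactly when $\phi_1+\phi_3<2\pi-\gamma$ if $r\ge r^*$.
\item The $LRLR$ path with $\cos\phi_2=1-\frac1{2r^2}$ and $\phi_2\in(\pi,2\pi)$ is optimal exactly when $r\le r^*$ and $\phi_1+\phi_3<2\pi-2\gamma$.
\item The $LR_\pi L$ path with $r=\frac1{\sqrt2}$ is not optimal when both end angles are positive, since both can be decreased by the same amount.
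\item The $LRLRL$ path with $\cos\phi_2=1-\frac1{r^2}$ and $\phi_2\in(\pi,2\pi)$ is never optimal. Here, $K^4=I$, and the three intermediate turns can be replaced by $L_{2\pi-\phi_2}$.
\end{itemize}

\textbf{Remark:} The range of $\theta$ with infinitely many shortest paths does not shrink to zero with the turning radius. By Eq.~\eqref{eq:P}, as $r\to0$, the ratio $E(\theta)/r$ tends to $2\pi-2\theta-4\sin\frac\theta2$, which is strictly decreasing on $(0,\pi]$. Hence, $\theta^*\to\pi-2t\approx1.663$, where $t$ is the solution of $\cos t=t$.

\end{document}
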